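\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathscr H}
\newcommand{\FF}{\mathcal F}
\newcommand{\EE}{\mathcal E}
\newcommand{\DD}{\mathcal D}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[]{The critical order of local stationarity for fractal-type functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kernel regression for locally stationary functional time series assumes that the covariate is close to a stationary process near each time point, and that its small ball probabilities have the same order at all times. We ask how much nonstationarity these two assumptions leave. Suppose that the approximation error over a rescaled time lag $\epsilon$ is $O(\epsilon^\alpha)$ in $L^\rho$. On a fractal-type space with $p$-walk dimension $\beta$, and for $\rho=\beta/(p-1)$, we find a sharp transition at $\alpha=p/\beta$. Above it, the law of the approximating process cannot depend on time. Below it, every smooth family of positive marginal densities occurs. This determines the critical order for every $\rho>1$ on the Sierpi\'nski gasket, the Sierpi\'nski carpet and the Vicsek set, where it is always less than the customary value one. We also obtain the exact order of the Wasserstein distance between nearby laws on such spaces.
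\end{abstract}

\maketitle

\section{Introduction}

Nonparametric methods for functional data describe the covariate through the probabilities of small balls in a semi-metric space. Polynomial rates of convergence are obtained for fractal-type processes, for which a ball of radius $h$ has probability of order $h^\tau$ (\cite{FeVi06}).

Local stationarity (\cite{Da97}) allows the law of a time series to change slowly. In the formulation of \cite{Vo12}, the observation at time $t$ lies within $(|t/T-u|+1/T)U$ of a stationary process attached to the rescaled time $u$. The variable $U$ has a bounded moment of order $\rho$, and a larger $\rho$ means a better approximation. \cite{vaEi18} treat Hilbert spaces, with $\rho=2$ in their examples, and \cite{vaBl23} treat metric spaces. \cite{DaRiWu19} and \cite{Tr19} allow the time lag to be raised to a power $\alpha\le1$.

\cite{Ku22} combines the two notions to study the Nadaraya--Watson estimator. His Condition (M1) is local stationarity with $\alpha=1$. His Condition (M2) makes the small ball probabilities comparable at all times. These conditions constrain each other. By (M1), mass must mostly travel in short steps, and by (M2), it cannot pile up along the way. It is therefore natural to ask for which $(\alpha,\rho)$ the law of the covariate can change at all.

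We answer this question in terms of the $p$-walk dimension $\beta$ of the space, which for $p=2$ is the space-time scaling exponent of its diffusion. For $\rho=\beta/(p-1)$, we prove the following.
\begin{enumerate}
\item If $\alpha>p/\beta$, the whole law of the approximating process is independent of $u$. If $\alpha<p/\beta$, every smooth family of positive densities can be realized.
\item Along the mixtures of two distinct laws whose densities are bounded above and below, the $L^\rho$-Wasserstein distance has exact order $|u-v|^{p/\beta}$.
\item At $\alpha=p/\beta$, nonstationarity is possible on an interval and impossible on the Vicsek set.
\end{enumerate}
For example, on the Sierpi\'nski gasket with $\rho=\log_25$, the critical order is $2/\log_25\approx0.861$.

The closest earlier work concerns $\alpha=1$. Lipschitz curves of laws with bounded densities correspond to the test plans of analysis on metric spaces, which are dual to the modulus of families of rectifiable curves (\cite{Li07}, \cite{AmDiSa15}). The standard carpet has no such family of positive modulus (see \cite{MaTyWi13}), so the obstruction at $\alpha=1$ is to be expected from that theory. It does not locate the threshold, because the relevant paths for $\alpha<1$ need not be rectifiable. On smooth spaces, the Wasserstein distance between nearby densities is comparable to a negative Sobolev norm, and so is linear in the perturbation (\cite{Pe18}). Result (2) gives the power that replaces linearity when $\beta>p$. The energies that we use were constructed by \cite{HePeSt04}, \cite{BaCh23}, \cite{Ki23}, \cite{KaSh24} and \cite{MuSh25}. We know of no earlier result that derives transport or local stationarity exponents from them.

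Section \ref{S2} describes the processes and the spaces, and Section \ref{S3} states the results. Appendix \ref{AppA} contains the proofs, and Appendix \ref{AppB} the auxiliary lemmas.

\subsection{Notations}
We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\sim b$ if also $b\lesssim a$. Balls are open, and $cB(x,r)=B(x,cr)$. The $\mu$-average of a function $F$ over a set $B$ is $F_B$. The Wasserstein distance $W_\rho(\nu,\nu')$ is the infimum of $(E[d(X,X')^\rho])^{1/\rho}$ over all couplings of $\nu$ and $\nu'$.

\section{Settings}\label{S2}

Throughout, $(\HH,d)$ is a compact metric space of diameter at most one, and $\mu$ is a Borel probability measure such that, for some $\tau>0$,
\begin{equation}\label{AR}
\mu(B(x,h))\sim h^\tau,\qquad x\in\HH,\ 0<h\le1.
\end{equation}

\subsection{Local stationarity}

\begin{definition}\label{LS}
An $\HH$-valued array $\{X_{t,T}\}$ is \emph{$(\alpha,\rho)$-locally stationary} if there are strictly stationary processes $\{X_t^{(u)}\}_{t\in\mathbb Z}$, $u\in[0,1]$, such that
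\[
d(X_{t,T},X_t^{(u)})\le\Big(\Big|\frac tT-u\Big|+\frac1T\Big)^{\alpha}U_{t,T}^{(u)}\quad\text{a.s.},\qquad 1\le t\le T,
\]
for positive variables with $\sup_{t,T,u}E[(U_{t,T}^{(u)})^\rho]<\infty$. It is \emph{degenerate} if the law of the process $\{X_t^{(u)}\}_{t\in\mathbb Z}$ does not depend on $u$.
\end{definition}

The case $\alpha=1$ is Definition 2.1 of \cite{Ku22}.

\subsection{Small ball condition}
We consider arrays that satisfy
\begin{equation}\label{M2}\tag{M2}
P(X_t^{(u)}\in B(x,h))\sim h^\tau\quad\text{uniformly in }u\in[0,1],\ x\in\HH,\ 0<h\le1.
\end{equation}
This is the fractal-type case of Condition (M2) in \cite{Ku22}. That condition contains a factor $f_1(x)$ and is imposed for all $h>0$. Letting $h\to\infty$ shows that $f_1$ is bounded above and away from zero. The space is then totally bounded. After identifying points at distance zero, completing and rescaling, we arrive at \eqref{AR}, with $\mu$ the law of $X_t^{(0)}$.

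By Lemma \ref{cover}, applied to the small balls inside an open set, \eqref{M2} implies that the law of $X_t^{(u)}$ is at most $M\mu$ for some $M$ independent of $u$.

\subsection{Walk dimension}
The next assumption is standard in analysis on fractals. The measure $\Gamma_F$ plays the role of $|\nabla F|^p\,dx$.

\begin{assumption}\label{P}
Let $p>1$ and $\beta\ge p$. There is a linear space $\FF\subset C(\HH)$ that contains the constants and is closed under $F\mapsto|F|$. There are finite Borel measures $\Gamma_F$, $F\in\FF$, with total masses $\EE(F)$, and a constant $\kappa\ge1$, with the following properties.
\begin{enumerate}
\item[(P1)] For open $O$, the map $F\mapsto\Gamma_F(O)^{1/p}$ is a seminorm, which vanishes when $F$ is constant on $O$. Moreover, $\EE(|F|)\le\EE(F)$.
\item[(P2)] $\int_B|F-F_B|^pd\mu\lesssim r^\beta\,\Gamma_F(\kappa B)$ for all $F\in\FF$ and all balls $B$ of radius $r>0$.
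\item[(P3)] For every ball $B$ of radius $r\le1$, some $\varphi\in\FF$ satisfies $1_B\le\varphi\le1_{2B}$ and $\EE(\varphi)\lesssim r^{\tau-\beta}$.
\end{enumerate}
\end{assumption}

Condition (P2) is a Poincar\'e inequality and Condition (P3) is a capacity bound. The number $\beta=\beta_p$ is the $p$-walk dimension. The assumption is known to hold for every $p>1$ on the following spaces, with $\mu$ the normalized Hausdorff measure.
\begin{enumerate}
\item[(a)] A cube with the metric $|x-y|^H$, $0<H\le1$. Here $\FF$ consists of the Euclidean Lipschitz functions, $\Gamma_F=|\nabla F|^pdx$, and $\beta_p=p/H$.
\item[(b)] The Vicsek set, with $\tau=\log_35$ and $\beta_p=\tau+p-1$ (\cite{BaCh23}). It is a tree, and its geodesic metric is comparable to the Euclidean one. With a root $o$ and the length measure $\lambda$, one takes $F(x)=F(o)+\int_{[o,x]}g\,d\lambda$ for $g\in L^p(\lambda)$, and $\Gamma_F=|g|^p\lambda$.
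\item[(c)] The Sierpi\'nski gasket, with $\tau=\log_23$ and $\beta_2=\log_25$ (\cite{HePeSt04}, \cite{KaSh24}).
\item[(d)] The Sierpi\'nski carpet, with $\tau=\log_38$ (\cite{MuSh25}).
\end{enumerate}
In (c) and (d), $\beta_p$ is obtained as follows. Let $c_n(p)$ be the least value of $\sum|a(x)-a(y)|^p$, summed over the edges of the $n$th graph approximation, when $a$ equals $0$ and $1$ at two corners of the gasket or on two opposite sides of the carpet. Then
\begin{equation}\label{cn}
c_n(p)^{1/n}\to b^{\tau-\beta_p},
\end{equation}
with $b=2$ and $b=3$, respectively. In both cases $\beta_p>p$ for all $p>1$ (\cite{KaSh24}).

All of these can be viewed as spaces of curves. The random coefficient model of \cite{Ku22} embeds any subset of a Euclidean space isometrically in $L^2([0,1])$. The curves $1_{[0,\xi]}$, $\xi\in[0,1]$, which have one jump, give (a) with $H=1/2$.

\section{Main results}\label{S3}

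Under Assumption \ref{P}, we set
\begin{equation}\label{exps}
q=\frac p{p-1},\qquad \rho=\frac\beta{p-1},\qquad \alpha_*=\frac p\beta=\frac q\rho .
\end{equation}
The moment $\rho$ paired with $p$ is thus the conjugate exponent $q$ only when $\beta=p$. It is singled out by the identity $\rho p-\beta=\rho$.

\subsection{Transport inequalities}
We begin with a bound that holds for arbitrary couplings.

\begin{proposition}\label{key}
Suppose that Assumption \ref{P} holds. If $X$ and $X'$ have laws at most $M\mu$, then for all $F\in\FF$,
\[
E|F(X)-F(X')|\lesssim(M\EE(F))^{1/p}\,(E[d(X,X')^\rho])^{1/q}.
\]
\end{proposition}

The right-hand side is proportional to the $L^\rho$ norm of $d(X,X')$ raised to the power $\beta/p$. The next theorem shows that this power is exact, with no logarithmic correction.

\begin{theorem}\label{Wass}
Suppose that Assumption \ref{P} holds, and let $c_0>0$. For bounded probability densities $f,g$ with $g\ge c_0$,
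\[
W_\rho(f\mu,g\mu)\lesssim\|f-g\|_\infty^{p/\beta}.
\]
If $f_0$ and $f_1$ are densities of distinct laws, bounded above and away from zero, then the mixtures $\nu_u=((1-u)f_0+uf_1)\mu$ satisfy
\[
W_\rho(\nu_u,\nu_v)\sim|u-v|^{p/\beta},\qquad u,v\in[0,1].
\]
\end{theorem}

\subsection{The critical order of local stationarity}
Call a family $\{f_u\}_{u\in[0,1]}$ of probability densities with respect to $\mu$ \emph{smooth} if $\inf_{u,x}f_u(x)>0$ and if $f_u(x)$, $\partial_uf_u(x)$ and $\partial_u^2f_u(x)$ exist and are bounded. No regularity in $x$ beyond measurability is required.

\begin{theorem}\label{main}
Suppose that Assumption \ref{P} holds.
\begin{enumerate}
\item[(i)] If $\alpha>\alpha_*$, every $(\alpha,\rho)$-locally stationary array that satisfies \eqref{M2} is degenerate.
\item[(ii)] If $0<\alpha<\alpha_*$, then for every smooth family $\{f_u\}$ there is an $(\alpha,\rho)$-locally stationary array, independent over $t$, such that $X_{t,T}$ has law $f_{t/T}\mu$ and $X_t^{(u)}$ has law $f_u\mu$.
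\end{enumerate}
\end{theorem}

Although \eqref{M2} concerns only marginal laws, part (i) also rules out any change in the serial dependence. The arrays in part (ii) satisfy \eqref{M2}. Being independent over $t$, they are mixing and also satisfy the joint small ball condition (M3) of \cite{Ku22}.

\begin{corollary}\label{frac}
Let $\HH$ be the Vicsek set, the Sierpi\'nski gasket or the Sierpi\'nski carpet. For every $\rho>1$ there is a unique $p>1$ with $\beta_p=\rho(p-1)$, and Theorem \ref{main} holds with $\alpha_*=p/\beta_p\in(1/\rho,1)$. On the Vicsek set,
\[
\alpha_*=\frac{\tau+\rho-1}{\tau\rho}.
\]
In particular, on these spaces a $(1,\rho)$-locally stationary array with $\rho>1$ that satisfies \eqref{M2} is degenerate.
\end{corollary}

\begin{remark}\label{jump}
If $\alpha\rho\le1$, every smooth family can be realized on every space. Indeed, Steps 4 and 5 of the proof of Theorem \ref{main}(ii), applied to a path with a single jump, give a process $Z$ with the required marginals and $P(Z_u\ne Z_v)\lesssim|u-v|$. The proofs of \cite{Ku22} use the first moment of $U_{t,T}^{(u)}$. On the spaces of Corollary \ref{frac}, his theory therefore covers nondegenerate covariates with $\rho=1$, and with no larger value.
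\end{remark}

\subsection{Behavior at the critical order}
Theorem \ref{main}(ii) does not follow from Theorem \ref{Wass}, because Definition \ref{LS} asks for one coupling that works for all $u$ and $T$. The difference matters at $\alpha=\alpha_*$.

\begin{proposition}\label{crit}
Let $p>1$. On $[0,1]$ with the metric $|x-y|^H$, there is a nondegenerate $(\alpha_*,\rho)$-locally stationary array that satisfies \eqref{M2}. On the Vicsek set there is none.
\end{proposition}

Hence neither strict inequality in Theorem \ref{main} can be relaxed in general.

\section{Concluding remarks}

Under a fractal-type small ball condition, the exponents in the definition of local stationarity are restricted by the geometry of the space. On one side of the critical curve $(\rho,\alpha)=(\beta_p/(p-1),\,p/\beta_p)$, the definition admits every smooth drift of the marginal density. On the other side it admits no change of law.

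We have not decided whether the critical order itself is attained on the gasket or the carpet. Spaces that do not satisfy Assumption \ref{P} are also outside our results.

\appendix

\section{Proofs}\label{AppA}

\subsection{Proofs for Section \ref{S3}}

The first two proofs use stopping arguments of Calder\'on--Zygmund type and the telescoping of ball averages, as in \cite{HaKo00}.

\begin{proof}[Proof of Proposition \ref{key}]
(Step 1) Fix $\zeta>0$. For a ball $B$ of radius $r$, put $\omega(B)=\mu(B)^{-1}\int_B|F-F_B|d\mu$, and call $B$ \emph{bad} if $\omega(B)>\zeta r^\rho$. Bad balls have bounded radii. By Jensen's inequality, (P2) and $\rho p-\beta=\rho$, a bad ball satisfies $r^\rho\mu(B)\lesssim\zeta^{-p}\Gamma_F(\kappa B)$. Apply Lemma \ref{cover} to the balls $\kappa B$ with $B$ bad. The selected balls $\kappa B_i$ are disjoint, so the radii $r_i$ of the $B_i$ satisfy
\begin{equation}\label{pack}
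\sum_ir_i^\rho\mu(B_i)\lesssim\zeta^{-p}\EE(F).
\end{equation}

(Step 2) If no ball centered at $x$ is bad, put $s(x)=0$. Otherwise, take a bad ball centered at $x$ whose radius exceeds half the supremum of such radii. Let $i=i(x)$ be the index that Lemma \ref{cover} associates with it, and put $s(x)=10\kappa r_i$. Then $x\in B_i^*:=5\kappa B_i\subset B(x,s(x))$. In both cases, no ball $B(x,r)$ with $r\ge s(x)$ is bad.

Let $\mathcal I$ be the set of indices $i(x)$. For $i=i(x)$, the balls $B_i^*$ and $B(x,s(x))$ have comparable measures, so
\[
\omega(B_i^*)+|F_{B_i^*}-F_{B(x,s(x))}|\lesssim\zeta r_i^\rho .
\]
Define $D=\sum_{i\in\mathcal I}(|F-F_{B_i^*}|+\zeta r_i^\rho)1_{B_i^*}$. By \eqref{pack}, $\int Dd\mu\lesssim\zeta^{1-p}\EE(F)$.

(Step 3) For $x\ne y$, let $R=\max\{d(x,y),s(x),s(y)\}$. Telescope over the radii $R,R/2,\dots$ down to $s(x)$, using the continuity of $F$ if $s(x)=0$. This gives
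\[
|F(x)-F_{B(x,R)}|\lesssim D(x)+\zeta R^\rho,
\]
and likewise for $y$. Also, $|F_{B(x,R)}-F_{B(y,R)}|\lesssim\omega(B(x,2R))\lesssim\zeta R^\rho$. Since $\zeta s^\rho\lesssim D$, we obtain
\[
|F(x)-F(y)|\lesssim\zeta d(x,y)^\rho+D(x)+D(y).
\]
Thus $E|F(X)-F(X')|\lesssim\zeta E[d(X,X')^\rho]+M\zeta^{1-p}\EE(F)$. Taking the infimum over $\zeta$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Wass}]
(Step 1) Let $F$ and $D\ge0$ be continuous functions with
\begin{equation}\label{FD}
|F(x)-F(y)|\le d(x,y)^\rho+D(x)+D(y),
\end{equation}
and put $\Delta=\int Dd\mu$. We claim that
\begin{equation}\label{NP}
\inf_{c\in\mathbb R}\int|F-c|d\mu\lesssim\Delta^{1/p}+\Delta .
\end{equation}
For $\Delta\ge1$, this follows by integrating \eqref{FD}. The case $\Delta=0$ follows from the others by adding a small constant to $D$. So let $0<\Delta<1$.

Call $B(z,s)$ \emph{heavy} if $D_{B(z,s)}>s^\rho$. This forces $s\le1$. Define
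\[
r(x)=\max\Big\{\Delta^{1/\rho},\ \sup_{B(z,s)\text{ heavy}}\big(s-d(x,z)/20\big)\Big\}.
\]
The function $r$ takes values in $(0,1]$ and is $1/20$-Lipschitz. No ball $B(x,s)$ with $s>r(x)$ is heavy. Lemma \ref{cover}, applied to the balls $20B$ with $B$ heavy, gives disjoint heavy balls $B'_l$ of radii $s_l$ with $r^\rho\le\Delta+\sum_l(2s_l)^\rho1_{100B_l'}$. Therefore
\[
\int r^\rho d\mu\lesssim\Delta+\sum_ls_l^\rho\mu(B_l')\le2\Delta .
\]

Take the balls $B_i$ of Lemma \ref{pou} for this function $r$, and let $a_i=F_{B_i}$. The balls $\frac15B_i$ are disjoint and $r\ge r_i/2$ on them, so $\sum_ir_i^{\tau+\rho}\lesssim\Delta$. As $6B_i$ is not heavy, \eqref{FD} gives $o_i\lesssim r_i^\rho$ and $\int_{B_i}|F-a_i|d\mu\lesssim r_i^{\tau+\rho}$. The function $\tilde a$ of that lemma thus satisfies
\[
\int|F-\tilde a|d\mu\lesssim\Delta,\qquad
\EE(\tilde a)\lesssim\sum_ir_i^{\tau-\beta+\rho p}=\sum_ir_i^{\tau+\rho}\lesssim\Delta .
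\]
Applying (P2) to $\tilde a$ on a ball equal to $\HH$ proves \eqref{NP}.

(Step 2) By Kantorovich duality (\cite{Vi09}, Theorem 5.10), $W_\rho^\rho(f\mu,g\mu)$ is the supremum of $\int Ffd\mu-\int Ggd\mu$ over continuous $F,G$ with $F(x)-G(y)\le d(x,y)^\rho$. For such a pair, $D=G-F$ is nonnegative and satisfies \eqref{FD}. With $\epsilon=\|f-g\|_\infty$, \eqref{NP} yields
\[
\int Ffd\mu-\int Ggd\mu=\int F(f-g)d\mu-\int Dgd\mu\le C\epsilon(\Delta^{1/p}+\Delta)-c_0\Delta .
\]
If $C\epsilon\le c_0/2$, this is $\lesssim\epsilon^q$ by Young's inequality. Otherwise we use $W_\rho\le1$. This proves both upper bounds.

(Step 3) The space $\FF$ is a vector lattice that contains the constants and, by (P3), separates points. It is therefore dense in $C(\HH)$. Choose $F\in\FF$ with $\int F(f_1-f_0)d\mu\ne0$. Proposition \ref{key} gives $|u-v|\lesssim W_\rho(\nu_u,\nu_v)^{\rho/q}$, which is the lower bound.
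\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $u>0$ and $t\ge1$, and take $T=\lceil t/u\rceil$. Then $T\ge t$ and $|t/T-u|\le1/t$. Comparing $X_t^{(u)}$ and $X_t^{(v)}$ with $X_{t,T}$ gives
\begin{equation}\label{uv}
E[d(X_t^{(u)},X_t^{(v)})^\rho]\lesssim(|u-v|+1/t)^{\alpha\rho}.
\end{equation}
By symmetry, this holds for all $u,v\in[0,1]$.

Fix $F_1,\dots,F_j\in\FF$. By stationarity, $\Phi(u)=E\prod_{i=1}^jF_i(X_{t+i}^{(u)})$ does not depend on $t$. Apply Proposition \ref{key} to each factor and let $t\to\infty$. We obtain $|\Phi(u)-\Phi(v)|\lesssim|u-v|^{\alpha/\alpha_*}$. The exponent exceeds one, so $\Phi$ is constant. Since $\FF$ is dense in $C(\HH)$, no finite-dimensional law depends on $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Put $\rho'=q/\alpha>\rho$. It suffices to construct a process $(Z_u)_{u\in[0,1]}$ with marginals $f_u\mu$ and
\begin{equation}\label{kol}
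E[d(Z_u,Z_v)^{\rho'}]\lesssim|u-v|^q .
\end{equation}
Indeed, we can then take independent copies $Z^t$ and set $X_t^{(u)}=Z^t_u$ and $X_{t,T}=Z^t_{t/T}$. Since $q>1$, a process satisfying \eqref{kol} has a continuous version, so such processes can be glued by conditioning on their endpoints.

Steps 1--3 construct a random path between two independent points that pauses at $\mu$-typical points on every scale. Steps 4 and 5 adjust its marginals. We use the cubes of Lemma \ref{cubes}, with a ratio $\theta$ to be fixed in Step 3.

(Step 1) Let $x$ have law $\mu$, and let $Q_k(x)\in\DD_k$ be the cube containing it. We construct random words $w_k=(R_0,\dots,R_m)$ whose letters belong to $\DD_k$. Consecutive letters will be distinct and adjacent, and the last letter will be $Q_k(x)$. Start from $w_0=(\HH)$.

Given $x$ and the construction up to $w_k$, choose a child $R_0'$ of $R_0$ according to $\mu(\cdot\mid R_0)$. For $i=0,\dots,m-1$, draw the path of Lemma \ref{flow} for the pair $(R_i,R_{i+1})$, conditioned to start at $R_i'$, and call its endpoint $R_{i+1}'$. By induction, $R_i'$ has conditional law $\mu(\cdot\mid R_i)$, and each path has the law given in that lemma. Finally, append a simple path in $G(R_m)$ from $R_m'$ to $Q_{k+1}(x)$. The concatenation is $w_{k+1}$. We call $R_i'$ the \emph{heir} of the letter $R_i$.

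Let $N_k(R)$ be the expected number of occurrences of $R$ in $w_k$. The first letter shows that $N_k(R)\ge\mu(R)>0$. Moreover,
\[
N_{k+1}(R)\le\sum_{Q\in\DD_k:\,R\in G(Q)}\Big(\mu(Q)+N_k(Q)\sum_{Q'}\pi_{Q,Q'}(R)\Big),
\]
where $Q'$ runs over the cubes adjacent to $Q$. The number of terms is bounded independently of $\theta$. Put $e_k=r_k^{-\tau(q-1)}\sum_{R\in\DD_k}N_k(R)^q$. Raising the last display to the power $q$, summing over $R$, and using \eqref{en}, we get
\[
e_{k+1}\le C_0\theta^{-\rho}e_k+C_\theta,
\]
where $C_0\ge2$ does not depend on $\theta$. Hence
\begin{equation}\label{ek}
e_k\le C_\theta'(C_0\theta^{-\rho})^k .
\end{equation}

(Step 2) Identify each letter with all of its successive heirs, and call the resulting class a \emph{station}. The stations form a countable set, linearly ordered by the order of the letters. The closures of the cubes of a station shrink to a point, its position. Given $x$ and the construction up to $w_k$, the station of a letter $R$ of $w_k$ has a position with law $\mu(\cdot\mid R)$. In particular, the position $x_*$ of the first station has law $\mu$ and is independent of $x$.

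Each occurrence of $R$ in $w_k$ contributes the waiting time
\[
t_k(R)=2^{-k-1}\mu(R)/N_k(R)
\]
to its station. The sum $\ell$ of all contributions has mean one. Give each station an interval whose length is its total waiting time and whose left endpoint is the total waiting time of all earlier stations. These intervals are disjoint and cover $[0,\ell]$ up to a null set.

Let $\gamma(s)$ be the position of the station whose interval contains $s$. Put $\gamma(s)=x_*$ for $s<0$ and $\gamma(s)=x$ for $s>\ell$. This defines $\gamma$ almost everywhere, which is all that we need. For Borel sets $S$,
\begin{equation}\label{occ}
E\int_0^\ell1_S(\gamma(s))ds=\sum_{k\ge0}\sum_{R\in\DD_k}N_k(R)t_k(R)\mu(S\mid R)=\mu(S).
\end{equation}

(Step 3) We show that, for small enough $\theta$,
\begin{equation}\label{bes}
E\int_{\mathbb R}d(\gamma(s),\gamma(s+\epsilon))^{\rho'}ds\lesssim\epsilon^q,\qquad\epsilon>0 .
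\end{equation}
Fix $k$ and write $w_k=(R_0,\dots,R_m)$. Cut $\mathbb R$ at the left endpoints of the intervals of the stations of $R_1,\dots,R_m$. This gives $m+1$ pieces, numbered from $0$. Every letter created in passing from $w_l$ to $w_{l+1}$ lies within distance $Cr_l$ of the letter of $w_l$ from which its path starts. Summing over $l\ge k$ shows that $\gamma$ stays within distance $C'r_k$ of $R_i$ on the $i$th piece.

Hence there is $C_1\ge1$ with the following property. If $d(\gamma(s),\gamma(s+\epsilon))>C_1r_k$, then $s$ and $s+\epsilon$ lie in pieces that are neither equal nor consecutive. In that case $[s,s+\epsilon]$ contains the whole interval of the station of some letter $R$ of $w_k$. For a given letter, this requires $t_k(R)\le\epsilon$, and it holds for a set of $s$ of measure at most $\epsilon$. Therefore
\begin{align*}
E\,\mathrm{Leb}\{s:d(\gamma(s),\gamma(s+\epsilon))>C_1r_k\}
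&\le\epsilon\sum_{R\in\DD_k}N_k(R)1\{t_k(R)\le\epsilon\}\\
&\le\epsilon^q\sum_{R\in\DD_k}N_k(R)t_k(R)^{1-q}\lesssim\epsilon^q2^{k(q-1)}e_k .
\end{align*}
Multiply by $(C_1r_{k-1})^{\rho'}$ and sum over $k\ge1$. By \eqref{ek}, the series converges if $2^{q-1}C_0\theta^{\rho'-\rho}<1$. We fix such a $\theta$, and \eqref{bes} follows.

(Step 4) Let $g$ be measurable with $|g|\le1/3$ and $\int gd\mu=0$. We construct a process $Z^g$ with marginals $(1+ug)\mu$ that satisfies \eqref{kol} with a constant independent of $g$. We do so by averaging over time shifts, a device also used in the construction of test plans (\cite{AmDiSa15}).

Consider the paths $u\mapsto\gamma(s+u)$, $u\in[0,1]$, under the finite measure
\[
(1+3g(x))1\{-1<s<\ell\}\,dP\,ds.
\]
Split according to whether $s+u$ lies below $0$, in $[0,\ell]$, or above $\ell$. Since $x_*$ and $x$ are independent, the marginal at time $u$ is
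\[
(1-u)\mu+\varpi+u(1+3g)\mu .
\]
Here the measure $\varpi$ does not depend on $u$, and $\varpi\le2\mu$ by \eqref{occ}. Add constant paths distributed according to $2\mu-\varpi$, and divide by $3$. The result is a probability law with marginals $(1+ug)\mu$, and \eqref{kol} follows from \eqref{bes}.

(Step 5) Let $M_1>0$ bound the first two derivatives of $f_u$. Choose $\eta$ with $1/\eta\in\mathbb N$ and $9M_1\eta\le\inf f_u(x)$. It suffices to treat one time interval of length $\eta$, since finitely many such processes can be glued at their endpoints. Rescale this interval to $[0,1]$. The Faber--Schauder expansion in $u$ is
\[
f_u=f_0+u(f_1-f_0)+\sum_{j\ge0}\sum_{i=1}^{2^j}\Lambda_{j,i}(u)g_{j,i}.
\]
Here $\Lambda_{j,i}$ is the tent of height one on the $i$th dyadic interval of length $2^{-j}$. The coefficients satisfy $|f_1-f_0|\le M_1\eta$, $|g_{j,i}|\le M_1\eta4^{-j}$ and $\int g_{j,i}d\mu=0$. Put $m_j=3M_1\eta2^{-j}$. Let $Z$ be the mixture of the following components.
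\begin{itemize}
\item Constant paths, distributed according to the measure $(f_0-9M_1\eta)\mu$.
\item With weight $3M_1\eta$, the process $Z^g$ for $g=(f_1-f_0)/(3M_1\eta)$.
\item With weight $m_j$, for each $j\ge0$, the process that equals $Z^{g}_{2^{-j}\Lambda_{j,i}(u)}$, $g=2^jg_{j,i}/m_j$, on the $i$th dyadic interval. These $2^j$ processes $Z^g$ are glued so that they share their starting point.
\end{itemize}
In each case $|g|\le1/3$. The $j$th component has weighted marginal $(m_j+\sum_i\Lambda_{j,i}(u)g_{j,i})\mu$, so the marginals add up to $f_u\mu$.

The time changes $2^{-j}\Lambda_{j,i}$ are $2$-Lipschitz, and the $j$th component is at its starting point at every multiple of $2^{-j}$. If $u$ and $v$ lie in different dyadic intervals, we compare both values with that point. Thus every component satisfies \eqref{kol} with a common constant, and so does $Z$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{frac}]
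For the Vicsek set, solve $\tau+p-1=\rho(p-1)$. For the other two spaces we use \eqref{cn}. Minimizers may be taken with values in $[0,1]$, so $c_n(p)$ is nonincreasing in $p$, and $\beta_p$ is nondecreasing. The graphs have $\sim b^{n\tau}$ edges, so Jensen's inequality shows that $\beta_p/p$ is nonincreasing. Hence $\beta_p/(p-1)$ is continuous and strictly decreasing.

Restricting the energy to one side of the set gives $c_n(p)\gtrsim b^{-n(p-1)}$. Thus $p<\beta_p\le\tau+p-1$. It follows that $p\mapsto\beta_p/(p-1)$ maps $(1,\infty)$ onto itself, and that $1/\rho<q/\rho=p/\beta_p<1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{crit}]
On the interval, $\alpha_*=H$. Take independent uniform variables $\xi_t$, and put $X_t^{(u)}=(\xi_t+u\xi_t^2)/(1+u)$ and $X_{t,T}=X_t^{(t/T)}$. This array has the stated properties.

Now consider the Vicsek set with its geodesic metric. Here $\alpha_*\rho=q$ and $\tau(q-1)=\rho-1$.

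(Step 1) Fix $j$, and take a subsequential limit in law, as $t\to\infty$, of $(X_{t+i}^{(u)})$ indexed by $i\le j$ and dyadic $u$. By \eqref{uv} and Kolmogorov's criterion, each of the $j$ coordinates extends to a continuous process $Z$ with marginals at most $M\mu$ and $E[d(Z_u,Z_v)^\rho]\lesssim|u-v|^q$. The laws of $(X_i^{(u)})_{i\le j}$ are weakly continuous in $u$ by \eqref{uv}. It therefore suffices to show that such a process $Z$ has constant paths. Dyadic chaining gives, for intervals $J\subset[0,1]$,
\begin{equation}\label{chain}
E[(\diam Z(J))^\rho]\lesssim|J|^q .
\end{equation}

(Step 2) Let $\mathcal R=Z([0,1])$ and $\chi(y)=P(y\in\mathcal R)$. Let $g\ge0$ be bounded and supported on a finite subtree containing $o$, and put $F(x)=\int_{[o,x]}gd\lambda$. The function $F$ factors through the projection onto this subtree and is monotone on each of its edges. The projection of $Z$ crosses the part of each edge that lies in $\mathcal R$, and it does so in nonoverlapping time intervals. Hence the total variation of $F\circ Z$ is at least $\int_{\mathcal R}gd\lambda$.

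Applying Proposition \ref{key} along dyadic partitions, we get $\int g\chi\,d\lambda\lesssim\|g\|_{L^p(\lambda)}$. An increasing sequence of finite subtrees carries $\lambda$, so $\chi\in L^q(\lambda)$.

(Step 3) Suppose that $Z$ is nonconstant with positive probability. Every nontrivial arc contains one of a fixed countable family of nontrivial arcs. So there is a nontrivial arc $I$ with $\pi_0=P(I\subset\mathcal R)>0$. Constants may now depend on $I$ and $\pi_0$.

Call $d(y,I)$ the depth of $y$. The set $I_s$ of points of depth at most $s$ is covered by $O(1/s)$ balls of radius $2s$. By \eqref{AR}, $\mu(I_s)\lesssim s^{\tau-1}$, and an $s$-separated subset of $I_s$ has $O(1/s)$ points.

Let $S_s$ be the set of points of depth in $[s/4,s/2]$ that lie on the geodesic from $I$ to some point of depth $s$. If two such geodesics differ at depth $s/2$, their endpoints are at least $s$ apart. So $S_s$ is a union of $O(1/s)$ arcs of length $s/4$, and $\lambda(S_s)\lesssim1$. By H\"older's inequality and dominated convergence,
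\begin{equation}\label{shallow}
E[\lambda(S_s\cap\mathcal R)]\lesssim\Big(\int_{I_s\setminus I}\chi^qd\lambda\Big)^{1/q}\to0\qquad(s\to0).
\end{equation}

(Step 4) Fix $\eta\in(0,1)$. Cut $I$ into $n$ segments of length $r$, and let $s=\eta r$. Call a segment \emph{deep} if some point of $\mathcal R$ of depth at least $s$ projects to its interior. When $I\subset\mathcal R$, each deep segment contributes at least $s/4$ to $\lambda(S_s\cap\mathcal R)$. By \eqref{shallow} and Markov's inequality, for large $n$ the following hold together with probability at least $\pi_0/2$:
\begin{itemize}
\item $I\subset\mathcal R$, and at most $n/4$ segments are deep;
\item $Z$ spends time at most $Cs^{\tau-1}$ in $I_s$, where $C$ does not depend on $\eta$ or $n$.
\end{itemize}
On this event, the projection of $Z$ onto $I$ crosses the interiors of the segments during disjoint open time intervals. For a segment that is not deep, this time is spent in $I_s$. So at least $n/2$ segments are crossed in time at most $\epsilon=4Cs^{\tau-1}/n\sim\eta^{\tau-1}r^\tau$.

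Each such crossing lies in a window $J_i=[i\epsilon,(i+2)\epsilon]\cap[0,1]$. If $J_i$ contains $n_i$ of them, then $\diam Z(J_i)\ge n_ir$. Since $\rho>1$, it follows that $\sum_i(\diam Z(J_i))^\rho\ge nr^\rho/2$ on this event. Taking expectations and using \eqref{chain},
\[
r^{\rho-1}\lesssim\epsilon^{q-1}\sim\eta^{(\tau-1)(q-1)}r^{\rho-1},
\]
with constants independent of $\eta$. As $\tau>1$, this is false for small $\eta$.
\end{proof}

\section{Technical Tools}\label{AppB}

The first lemma is the basic covering theorem (\cite{He01}, Theorem 1.2).

\begin{lemma}\label{cover}
Every family of balls in $\HH$ with bounded radii has a countable disjoint subfamily such that each ball of the family meets a selected ball $B$ of at least half its radius. It is then contained in $5B$.
\end{lemma}

The second is a standard Whitney-type interpolation.

\begin{lemma}\label{pou}
Suppose that Assumption \ref{P} holds, and let $r:\HH\to(0,1]$ be $1/20$-Lipschitz. There is a finite cover of $\HH$ by balls $B_i=B(x_i,r_i)$, $r_i=r(x_i)$, such that the balls $\frac15B_i$ are disjoint and the following holds. For any numbers $a_i$, some $\tilde a\in\FF$ satisfies
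\[
\sup_{B_i}|\tilde a-a_i|\le o_i,\qquad\Gamma_{\tilde a}(B_i)\lesssim r_i^{\tau-\beta}o_i^p,\qquad\text{where }o_i=\max_{j:\,B_j\subset6B_i}|a_j-a_i| .
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{cover} to the balls $B(x,r(x)/5)$. Call $i$ and $j$ neighbors if $2B_i$ meets $2B_j$. Then $9/11\le r_j/r_i\le11/9$ and $B_j\subset6B_i$, so the number of neighbors is bounded. Take $\varphi_i$ from (P3) for $B_i$, and put
\[
\psi_i=\max_{j\le i}\varphi_j-\max_{j<i}\varphi_j=\big(\varphi_i-\max_{j<i}\varphi_j\big)_+,
\]
where an empty maximum is zero. Then $\sum_i\psi_i=1$ and $0\le\psi_i\le1_{2B_i}$. The last maximum may be restricted to the neighbors of $i$, so (P1) gives $\EE(\psi_i)\lesssim r_i^{\tau-\beta}$. Let $\tilde a=\sum_ja_j\psi_j$. On $B_i$, the function $\tilde a-a_i$ is the sum of $(a_j-a_i)\psi_j$ over the neighbors $j$ of $i$. Both bounds follow, the second by (P1).
\end{proof}

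The next lemma is Theorem 11 of \cite{Ch90}, in which we keep only every $L$th generation of cubes for a large integer $L$.

\begin{lemma}\label{cubes}
There is $A\ge1$ such that the following holds for arbitrarily small $\theta\in(0,1/2]$, with $r_k=\theta^k$. There are finite families $\DD_k$, $k\ge0$, of disjoint open sets, called cubes, that cover $\mu$-almost all of $\HH$, with $\DD_0=\{\HH\}$. Each cube of $\DD_{k+1}$ is contained in a cube of $\DD_k$, and is called its child. Each cube of $\DD_k$ has diameter at most $Ar_k$ and contains a ball of radius $r_k/A$.
\end{lemma}

Two distinct cubes of $\DD_k$ are \emph{adjacent} if their distance is at most $r_k$. For $Q\in\DD_k$, let $B_Q$ be a ball of radius $(2A+2)r_k$ centered in $Q$. Let $G(Q)$ be the adjacency graph on the cubes of $\DD_{k+1}$ that meet $(\kappa+1)B_Q$. Its degree is bounded independently of $\theta$. The last lemma is the dual form of a bound on what \cite{Ki23} calls the neighbor disparity constant.

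\begin{lemma}\label{flow}
Suppose that Assumption \ref{P} holds. The children of $Q\in\DD_k$ lie in one component of $G(Q)$. If $Q'$ is adjacent to $Q$, there is a random simple path in $G(Q)$ whose first and last cubes have laws $\mu(\cdot\mid Q)$ and $\mu(\cdot\mid Q')$. The probabilities $\pi_{Q,Q'}(R)$ that it visits $R$ satisfy
\begin{equation}\label{en}
\sum_R\pi_{Q,Q'}(R)^q\le C\theta^{\tau(q-1)-\rho},
\end{equation}
where $C$ does not depend on $\theta$, $k$, $Q$ or $Q'$.
\end{lemma}

\begin{proof}
Let $a$ be a function on $\DD_{k+1}$, viewed as a function on $\HH$. Let $\nabla a$ be the vector of its differences along the edges of $G(Q)$. Apply Lemma \ref{pou} with the constant radius $r_{k+1}/12$, taking for $a_i$ the value of $a$ on a cube that meets $B_i$.

Any two cubes that meet $6B_i$ are equal or adjacent. They belong to $G(Q)$ if $B_i$ meets $\kappa B_Q$. Also, each cube meets a bounded number of the balls $6B_i$. Hence
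\[
\int_{B_Q}|a-\tilde a|^pd\mu\lesssim r_{k+1}^\tau\|\nabla a\|_p^p,\qquad
\Gamma_{\tilde a}(\kappa B_Q)\lesssim r_{k+1}^{\tau-\beta}\|\nabla a\|_p^p .
\]
By (P2),
\[
\int_{B_Q}|a-\tilde a_{B_Q}|^pd\mu\lesssim r_k^\tau\theta^{\tau-\beta}\|\nabla a\|_p^p .
\]
Taking for $a$ the indicator of a component of $G(Q)$ proves the first assertion.

Since $Q\cup Q'\subset B_Q$, we also obtain $|a_{Q'}-a_Q|\lesssim\theta^{(\tau-\beta)/p}\|\nabla a\|_p$. By the Hahn--Banach theorem, there is a vector $J$ on the edges with $\langle J,\nabla a\rangle=a_{Q'}-a_Q$ for all $a$ and
\[
\|J\|_q^q\lesssim\theta^{(\tau-\beta)(q-1)}=\theta^{\tau(q-1)-\rho}.
\]
Thus $J$ is a unit flow from $\mu(\cdot\mid Q)$ to $\mu(\cdot\mid Q')$. Decompose it into directed simple paths and cycles, and discard the cycles. This gives a random path with the required endpoint laws that uses each edge $e$ with probability at most $|J(e)|$. As $Q\ne Q'$, every visited cube is incident to a used edge. The degree is bounded, so \eqref{en} follows.
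\end{proof}

\end{document}
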